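\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Contractive State-Dependent Autoregressions: Forecast Errors and the Efficiency of Linear Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much forecasting accuracy can be gained from nonlinearity in a contractive autoregression. We consider scalar nonlinear autoregressions of any finite order whose Lipschitz coefficients sum to less than one, with additive i.i.d.\ innovations of finite kurtosis. At every horizon we find the optimal forecast error up to constant factors, and we show that a linear forecast attains the same order. We then prove that the coefficients of determination of the optimal and of the best linear forecast satisfy
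$$R^2_{\rm opt}-R^2_{\rm lin}\le C\,(1-R^2_{\rm opt})^{3/2}.$$
The constants depend only on a bound for the kurtosis, and not on the regression function, the order, the horizon or the contraction rate. In this class, therefore, linear forecasts become fully efficient as predictability increases. The exponent $3/2$ is optimal. The conclusions fail if the kurtosis is unrestricted, or if the Lipschitz constant is allowed to exceed one by any amount.
\end{abstract}

Mathematics Subject Classification (2010): 62M20, 62M10, 60G25\\

JEL classification: C22, C53\\

{\bf Keywords}: Nonlinear time series, state-dependent autoregressive models, contraction, multi-step forecasting, relative efficiency, coupling.

\section{Introduction}
In this paper we compare linear and nonlinear forecasts in the model
\begin{equation}\label{model}
Y_t=g(Y_{t-1},\dots,Y_{t-p})+\xi_t,
\end{equation}
where the innovations $\xi_t$ are i.i.d.\ and $g$ is a contraction. Our starting point is the state-dependent autoregressive (SDAR) model of Gobbi and Mulinacci (2020), in which $p=1$, $g(y)=\alpha+\psi(y)y$ and the innovations are Gaussian. They obtain stationarity from the condition $|\psi(y)|+|y\psi'(y)|\le K<1$, which makes $g$ a $K$-Lipschitz function. The corresponding condition for general $p$, that the Lipschitz coefficients of $g$ sum to less than one, is a standard route to stationarity and weak dependence (see Doukhan and Wintenberger, 2008).

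Models of this kind are fitted mainly in order to forecast. Their multi-step forecasts rarely have a closed form. Gobbi and Mulinacci (2020) therefore simulate them, and measure their efficiency relative to a threshold model at horizons from one to twenty weeks. Two questions lie behind such comparisons: how large is the smallest possible forecast error, and how much of that accuracy is due to the nonlinearity? It has often been found that nonlinear models improve little on linear ones. See Diebold and Nason (1990), the explanation through regime misclassification in Dacco and Satchell (1999), and the survey of Kock and Ter\"asvirta (2010).

The closest theoretical results that we know concern moving averages of i.i.d.\ variables. For these, Kanter (1979) and Shepp et al.\ (1980) bound the one-step gain of nonlinear over linear prediction by a constant depending only on the innovation law. The dynamics there is linear, and the gain comes from non-Gaussianity. More recently, Koltai and Kunde (2023) and Dogariu et al.\ (2025) have studied linear prediction of deterministic nonlinear systems from long histories. For model (\ref{model}), an elementary argument bounds the ratio of the two mean square errors by $1/(1-K^2)$, where $K$ is the sum of the Lipschitz coefficients. That bound diverges as $K\to1$, which is the case of persistent series such as volatilities and interest rates. We are not aware of an earlier bound that is uniform in $K$.

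We answer both questions under the contraction condition and a bound on the kurtosis of the innovations. Theorem \ref{th1} gives the order of the optimal forecast error at every horizon, in terms of the Lipschitz coefficients and the variances of $\xi_t$ and $Y_t$ alone. It also shows that a linear forecast attains this order. Theorem \ref{th2} shows that the \emph{relative} excess error of the best linear forecast is at most $C(1-R^2_{\rm opt})^{1/2}$. Thus the gain from nonlinearity vanishes for highly predictable series, where the elementary bound allows it to be largest. No smoothness of $g$ and no density for the innovations are needed.

The idea is that a contraction can sustain a variance much larger than that of its innovations only if it nearly preserves distances between typical states, and this forces it to be nearly affine. The lower bound on forecast errors uses a discrete version of the coupling by change of measure of Arnaudon et al.\ (2006). It is similar in spirit to the diffusive lower bounds of M\"unch and Salez (2022) for finite chains with non-negative curvature. The backward random walk that we use to propagate the Lipschitz condition is familiar from the harness processes of Hammersley (1967).

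Section 2 sets out the assumptions and the two main theorems. Section 3 gives explicit constants in special cases, applies the results to SDAR models and shows that they are sharp. Section 4 contains final comments, and the proofs are in the two appendices.

\section{Forecast errors: definitions and theoretical results}
Let $p\ge1$ and $X_t=(Y_t,\dots,Y_{t-p+1})$. We use the following assumptions.
\begin{itemize}
\item \textbf{a1}. There are $K<1$ and $a_1,\dots,a_p\ge0$ with $\sum_i a_i=1$ such that
$$|g(x)-g(x')|\le K\sum_{i=1}^p a_i|x_i-x_i'|\qquad\text{for all }x,x'\in\R^p.$$
\item \textbf{a2}. The $\xi_t$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$.
\item \textbf{a3}. $\E\xi_t^4\le\kappa\sigma^4$ for a finite $\kappa$.
\end{itemize}
Under \textbf{a1} and \textbf{a2}, equation (\ref{model}) has a unique stationary solution that is a function of present and past innovations. This solution has a finite moment of order $q\ge1$ whenever $\xi_t$ does (Doukhan and Wintenberger, 2008, Theorem 3.1 and Remark 3.1). We always work with it, and we write $s^2=\Var Y_0$.

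For a horizon $h\ge1$ define
$$A_h=\inf_\phi\E|Y_h-\phi(X_0)|,\quad V_h=\inf_\phi\E(Y_h-\phi(X_0))^2,\quad L_h=\inf_\ell\E(Y_h-\ell(X_0))^2,$$
where $\phi$ ranges over measurable functions and $\ell$ over affine functions. By the Markov property, $A_h$ and $V_h$ are also the smallest errors among forecasts based on the whole past. Hence they are nondecreasing in $h$. The linear forecast uses only $p$ lags. The two coefficients of determination are
$$R^2_{\rm opt}(h)=1-V_h/s^2,\qquad R^2_{\rm lin}(h)=1-L_h/s^2 .$$

\begin{remark}\label{trivial}
Assumption \textbf{a1} gives $\Var g(X_0)\le K^2s^2$. Therefore $\sigma^2\le V_h\le L_h\le s^2\le\sigma^2/(1-K^2)$, which is the elementary bound mentioned in the introduction.
\end{remark}

Let $u_j$ be the renewal sequence of the weights: $u_0=1$, $u_j=0$ for $j<0$, and $u_j=\sum_i a_iu_{j-i}$ for $j\ge1$. Set
$$U_h=\sum_{j=0}^{h-1}u_j^2 .$$
Thus $\sigma^2U_h$ is the $h$-step error variance of the linear unit-root model with coefficients $a_i$. If $p=1$ then $U_h=h$. If $a_i=1/p$ for all $i$, then $U_h$ is of order $1+h/p^2$.

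\begin{theorem}\label{th1}
Under assumptions \textbf{a1}--\textbf{a3} there are $c,C>0$, depending only on $\kappa$, such that for every $h\ge1$
$$c\min(\sigma^2U_h,s^2)\le A_h^2\le V_h\le L_h\le C\min(\sigma^2U_h,s^2).$$
\end{theorem}
\begin{proof} See Appendix 1.\end{proof}

In particular, the best linear forecast is optimal up to a constant factor for both absolute and square loss. The next theorem is our main result. It shows that for square loss the factor tends to one as the series becomes predictable.

\begin{theorem}\label{th2}
Under assumptions \textbf{a1}--\textbf{a3} there is $C$, depending only on $\kappa$, such that for every $h\ge1$
$$0\le R^2_{\rm opt}(h)-R^2_{\rm lin}(h)\le C\big(1-R^2_{\rm opt}(h)\big)^{3/2}.$$
Equivalently, $L_h/V_h\le 1+C\sqrt{V_h}/s$.
\end{theorem}
\begin{proof} See Appendix 1.\end{proof}

\begin{remark}
We also have $L_h/V_h\le1/(1-R^2_{\rm opt}(h))$. Hence $L_h/V_h\to1$, uniformly over all models satisfying \textbf{a1}--\textbf{a3} with a given $\kappa$, both as $R^2_{\rm opt}(h)\to0$ and as $R^2_{\rm opt}(h)\to1$. Nonlinearity can matter only at intermediate levels of predictability, and there the gain is bounded.
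\end{remark}

\section{Explicit bounds and examples}
\subsection{Explicit constants}
The constants produced by the proofs of Theorems \ref{th1} and \ref{th2} are large, and we have not tried to optimize them. Small constants are available in the following cases.

\begin{proposition}\label{explicit}
\begin{itemize}
\item[(i)] Under \textbf{a1}--\textbf{a3}, $L_1\le\max\{4,(\kappa+3)/4\}\,V_1$. A regression on one suitably chosen lag already satisfies this bound.
\item[(ii)] Under \textbf{a1} and \textbf{a2}, if $g$ is nondecreasing in each argument, then $L_h\le2V_h$ for all $h$. Over this class of functions and innovation laws, the constant $2$ is optimal.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix 2.\end{proof}

\subsection{SDAR models}
Every Gaussian SDAR model with $|\psi(y)|+|y\psi'(y)|\le K<1$ satisfies \textbf{a1}--\textbf{a3} with $p=1$ and $\kappa=3$. So, with absolute constants and whatever the persistence function,
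$$c\min(h\sigma^2,s^2)\le V_h\le\min(h\sigma^2,s^2),\qquad \frac{L_h}{V_h}\le1+C\min\Big(\frac{\sigma\sqrt h}{s},1\Big).$$
The upper bound on $V_h$ comes from Lemma \ref{errors} below.

Gobbi and Mulinacci (2020) select the specification $\psi(y)=1/(\gamma_0+\gamma_1|y|^{2r})$ for the FTSE100, with estimates $\gamma_0=1.1705$, $\gamma_1=0.0884$ and $r=0.4555$. When $\gamma_1>0$ and $0<r\le1/2$ we have $0\le g'\le1/\gamma_0$. Under their fitted model, Proposition \ref{explicit}(ii) therefore gives $L_h\le2V_h$ at all horizons.

\subsection{Sharpness}
All the examples below have $p=1$.

\begin{proposition}\label{sharp}
\begin{itemize}
\item[(i)] Let $g(y)=K|y|$, with Gaussian innovations. As $K\uparrow1$, $R^2_{\rm opt}(1)\to1$ and the ratio
$$\big(R^2_{\rm opt}(1)-R^2_{\rm lin}(1)\big)\big/\big(1-R^2_{\rm opt}(1)\big)^{3/2}$$
has a positive limit.
\item[(ii)] For every $K>1$ there is a bounded $K$-Lipschitz function $g$ such that, with Gaussian innovations, $L_1/V_1\to\infty$ as $\sigma\to0$.
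\item[(iii)] For every $K\in(0,1)$ there is a Gaussian threshold model $g(y)=\psi(y)y$, with $|\psi|\equiv K$, for which $L_1/V_1=1/(1-K^2)$.
\item[(iv)] The ratio $L_1/V_1$ is unbounded over models satisfying \textbf{a1} and \textbf{a2} with bounded innovations.
\end{itemize}
\end{proposition}
\begin{proof} See Appendix 2.\end{proof}

Part (i) shows that the exponent $3/2$ cannot be increased. By (ii), uniform ergodicity does not suffice for our theorems, and the critical Lipschitz constant is exactly one. By (iii), a bound on the autoregressive coefficient $\psi$ alone, as in Chen and Tsay (1993), does not suffice either. By (iv), the dependence on the innovation law cannot be removed.

\section{Concluding remarks}
The Lipschitz condition used to prove stationarity also limits what a nonlinear autoregression can offer as a forecasting device. Given a bound on the kurtosis, it fixes the order of the forecast error at every horizon and bounds the gain over linear forecasts. It also makes that gain negligible when the series is highly predictable. An arbitrarily large gain requires a departure from these assumptions, such as locally expanding dynamics, discontinuities or increasingly heavy-tailed shocks.

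Our comparisons are between population forecasts and do not include estimation error. We have not determined the best constants for Gaussian innovations, or whether a third moment could replace the fourth.

\section{Appendix 1}
After translating and rescaling, we assume that $\E Y_0=0$ and $\sigma=1$, so that $s\ge1$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $y_\pm=\max(\pm y,0)$.

Fix $h$, and put $\tau=\sqrt{U_h}$ and $V=V_h$. For $x\in\R^p$, let $Y^x_t$ solve (\ref{model}) with $X_0=x$ and innovations $\xi_1,\xi_2,\dots$, and set
$$m(x)=\E Y^x_h,\qquad e^x=Y_h^x-m(x).$$
Let $X=X_0$. From now on $X_i$ denotes the $i$-th coordinate of $X$. We abbreviate $m=m(X)$ and $e=e^X$. Then $Y_h=m+e$, $\E e^2=V\ge1$ and $\Var m=s^2-V$. A prime on a random variable denotes an independent copy.

Consider a walk, independent of everything else, that starts at $h$ and takes i.i.d.\ downward steps, of size $i$ with probability $a_i$. Stop it at its first nonpositive position, written $1-\iota$, and let $\pi$ be the set of positive positions visited. For $1\le t'\le t\le h$,
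$$\Prob(t\in\pi)=u_{h-t},\qquad \Prob(t,t'\in\pi)=u_{h-t}u_{t-t'}.$$
Put $w_i=\Prob(\iota=i)$ and $|x|_w=\sum_iw_i|x_i|$. Iterating \textbf{a1} shows that $Y_h^x$ is a $u_{h-t}$-Lipschitz function of $\xi_t$, and that
\begin{equation}\label{lip}
|Y_h^x-Y_h^{x'}|\le K|x-x'|_w,\qquad |m(x)-m(x')|\le K|x-x'|_w .
\end{equation}
Any $p$ consecutive terms of $(u_j)_{j\ge0}$ sum to at least one, so $U_h\to\infty$. Also $U_1=1$ and $0\le U_{h+1}-U_h\le1$. Hence
\begin{equation}\label{scale}
\text{for every $k\ge1$ there is a horizon $\tilde h$ with }k^2/2\le U_{\tilde h}\le k^2 .
\end{equation}

\begin{lemma}\label{errors}
Let $S=\sum_{t=1}^hu_{h-t}(\xi_t-\xi_t')$. For every $x$ and every convex $\Phi\ge0$,
$$\E(e^x)^2\le\tau^2,\qquad \E\Phi(e^x)\le\E\Phi(S),\qquad \E(e^x)^4\le\E S^4\le C\tau^4 .$$
\end{lemma}
\begin{proof}
Write $e^x=\sum_td_t$ as a sum of martingale differences. Given $\xi_1,\dots,\xi_{t-1}$, we have $d_t=\phi(\xi_t)-\E\phi(\xi_t)$ for some $u_{h-t}$-Lipschitz function $\phi$. This gives the first bound. Conditionally on the same variables, for every convex $\Phi\ge0$,
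$$\E\Phi(d_t)\le\E\Phi(\phi(\xi_t)-\phi(\xi_t'))\le\E\Phi(u_{h-t}(\xi_t-\xi_t')).$$
The first step is Jensen's inequality. The second uses exchangeability and the fact that $\Phi(y)+\Phi(-y)$ is nondecreasing in $|y|$. Replacing $d_h,\dots,d_1$ in turn gives the second bound. The third follows by expanding $S^4$.
\end{proof}

For a pair $(x,x')$ put $D_i=|x_i-x_i'|$, $M=m(x)-m(x')$ and
$$\lambda=|x-x'|_w-|M|\ge0,\qquad \Delta_q=\sum_iw_iD_i^q-|M|^q\ge0\quad(q=2,4).$$
These quantities measure how far $m$ is from preserving the distance of the pair. By Jensen's inequality and (\ref{lip}), $\sum_iw_iD_i\ge|M|$ and $\sum_iw_iD_i^2\ge M^2$. Expanding squares, we get
\begin{equation}\label{def2}
2\lambda|M|\le\Delta_2,\qquad \sum_iw_i(D_i-|M|)^2\le\Delta_2,
\end{equation}
\begin{equation}\label{def4}
M^2\Delta_2\le\Delta_4,\qquad \sum_iw_i(D_i^2-M^2)^2\le\Delta_4 .
\end{equation}
Unless a pair has been fixed, we evaluate these quantities at $(X,X')$. Let $\varepsilon_i\in\{-1,1\}$ satisfy $\varepsilon_i\Cov(m,X_i)\ge0$, and put $P_i=m+\varepsilon_iX_i$ and $Q_i=m-\varepsilon_iX_i$.

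\begin{lemma}\label{linear}
We have $\E\Delta_2=2V$. If $\tau\le s$, then
$$\E\Delta_4\le Cs^2\tau^2,\qquad \sum_iw_i\E Q_i^2\le C\tau^2 .$$
\end{lemma}
\begin{proof}
By stationarity, each $X_i-X_i'$ has the law of $Y_h-Y_h'=M+(e-e')$. Moreover $e-e'$ has mean zero given $(X,X')$. So $\E\Delta_2=2V$ and
\begin{equation}\label{four}
\E\Delta_4=\E\big[6M^2(e-e')^2+4M(e-e')^3+(e-e')^4\big],
\end{equation}
which is at most $Cs^2\tau^2$ by Lemma \ref{errors}. Next, $(D_i^2-M^2)^2=(P_i-P_i')^2(Q_i-Q_i')^2$. Since $P_i$ and $Q_i$ are centered,
\begin{equation}\label{product}
\E(D_i^2-M^2)^2=2\E P_i^2Q_i^2+2\E P_i^2\,\E Q_i^2+4(\E P_iQ_i)^2 .
\end{equation}
The choice of $\varepsilon_i$ gives $\E P_i^2\ge s^2$. The last claim now follows from (\ref{def4}).
\end{proof}

The next lemma moves one trajectory towards another by slightly changing the law of its innovations.

\begin{lemma}\label{push}
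There are $b\ge1$ and $\theta\in(0,1)$, depending only on $\kappa$, with the following property. For $1\le\rho\le\tau$ there is a random variable $N\ge0$, defined jointly with $\iota$, such that
$$\Prob(N\ge\theta\rho\tau)\ge\theta .$$
Moreover, for every pair $(x,x')$ there is a function $\Lambda\ge0$ of $\xi_1,\dots,\xi_h$ with $\E\Lambda=1$, $\E\Lambda^2\le\exp(\rho^2)$ and
\begin{equation}\label{key}
\big|M-\E[\Lambda e^{x'}]\big|\le b+\E(D_\iota-N)_+ .
\end{equation}
The joint law of $(\iota,N)$ does not depend on the pair.
\end{lemma}
\begin{proof}
Let $(\xi_t^*)$ be an independent copy of $(\xi_t)$. The symmetric variable $\xi_t^*-\xi_t$ has variance $2$ and fourth moment at most $2\kappa+6$. By the Paley--Zygmund and Chebyshev inequalities we can choose $b$ and $\theta$ so that
$$\theta_0:=\Prob(1\le\xi_t^*-\xi_t\le b)\in[8\theta,1/2].$$
Put $q_t=\rho u_{h-t}/\tau\le1$, and let $B_t$ be independent Bernoulli$(q_t)$ variables.

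We construct a solution $Z_t$ of (\ref{model}) that starts at $x'$ and has innovations $\tilde\xi_t$. Given the construction up to time $t-1$, let
$$\delta_t=g(Y^x_{t-1},\dots,Y^x_{t-p})-g(Z_{t-1},\dots,Z_{t-p}),$$
$$I_t=B_t\,\mathbf 1\{1\le\sgn(\delta_t)(\xi_t^*-\xi_t)\le b\},$$
with $\sgn 0=1$. Set $\tilde\xi_t=\xi_t^*$ if $I_t=1$ and $|\delta_t|\ge b$, and $\tilde\xi_t=\xi_t$ otherwise. By symmetry, the $I_t$ are independent Bernoulli$(\theta_0q_t)$ variables.

Each replacement reduces $|Y_t^x-Z_t|$ by at least one. Hence $\chi_t=(|Y_t^x-Z_t|-b)_+$ satisfies
$$\chi_t\le\big((|\delta_t|-b)_+-I_t\big)_+\le\Big(\sum_ia_i\chi_{t-i}-I_t\Big)_+ .$$
Put $N=\sum_{t\in\pi}I_t$. By induction and convexity, $\chi_h$ is at most the average of $(D_\iota-N)_+$ over the walk. Thus
\begin{equation}\label{close}
\E|Y_h^x-Z_h|\le b+\E(D_\iota-N)_+ .
\end{equation}

Given the past, the law of $\tilde\xi_t$ has a density with respect to that of $\xi_t$, with values in $[1-q_t,1+q_t]$. By averaging, the same holds given $\tilde\xi_1,\dots,\tilde\xi_{t-1}$. So $(\tilde\xi_t)_{t\le h}$ has a density $\Lambda$ with respect to the law of $(\xi_t)_{t\le h}$, and
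$$\E\Lambda^2\le\prod_t(1+q_t^2)\le\exp(\rho^2).$$
Since $\E Z_h=m(x')+\E[\Lambda e^{x'}]$, inequality (\ref{close}) implies (\ref{key}).

Finally, $\nu:=\E N=\theta_0\rho\tau\ge\theta_0$. By the Cauchy--Schwarz inequality,
$$\E N^2\le\nu+2\Big(\frac{\theta_0\rho}{\tau}\Big)^2\sum_{j<h}u_j^2\sum_{j<k<h}u_ku_{k-j}\le\nu+2\nu^2 .$$
The Paley--Zygmund inequality gives $\Prob(N\ge\nu/2)\ge\nu/(4+8\nu)\ge\theta_0/8\ge\theta$.
\end{proof}

\textbf{Proof of Theorem \ref{th1}}
\begin{proof}
We always have $L_h\le s^2$. If $\tau\le s$, the forecast $\sum_iw_i\varepsilon_iX_i$ gives
$$L_h\le V+\E\Big(\sum_iw_iQ_i\Big)^2\le C\tau^2$$
by Lemmas \ref{errors} and \ref{linear}. The inequalities $A_h^2\le V_h\le L_h$ are clear, so only the lower bound remains.

Let $v(x)=\|e^x\|_2\le\tau$. Apply Lemma \ref{push} with $\rho=1$, to the pair in both orders. This gives
$$|M|\le\E_*(D_\iota-N)_++\zeta,\qquad \zeta=b+2\min\{v(X),v(X')\}\le C\tau,$$
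where $\E_*$ averages over $(\iota,N)$ only. By independence,
$$\E\big[D_i^2\min\{v(X),v(X')\}\big]\le2\E[X_i^2v(X')]+2\E[(X_i')^2v(X)]\le4s^2\sqrt V .$$
Let $D=|Y_h-Y_h'|$, taken independent of $N$. Each $D_i$ has the law of $D$. Taking cubes and using Jensen's inequality and $V\ge1$, we obtain
$$\E|M|^3\le\E(D-N)_+^3+C(s^2\sqrt V+s\tau^2+\tau^3).$$
Taylor's formula and Lemma \ref{errors} give $\E D^3\le\E|M|^3+C(s\tau^2+\tau^3)$. Moreover,
$$D^3-(D-N)_+^3\ge D^2\min(D,N)\ge\big(\theta\tau D^2-(\theta\tau)^3\big)\mathbf 1\{N\ge\theta\tau\}.$$
The middle term is nonnegative, and its expectation is at least $\theta(2\theta\tau s^2-\theta^3\tau^3)$. Combining these bounds yields
$$\tau s^2\le C(s^2\sqrt V+s\tau^2+\tau^3).$$
So there is $c_0=c_0(\kappa)>0$ such that $V\ge c\tau^2$ whenever $\tau\le c_0s$.

In that case H\"older's inequality $V\le(\E|e|)^{2/3}(\E e^4)^{1/3}$ gives $\E|e|\ge c\tau$. For any forecast $\phi(X)$ we have $\E|m-\phi(X)|\le\E|Y_h-\phi(X)|$, so $\E|e|\le2A_h$. Thus $A_h\ge c\tau$ if $\tau\le c_0s$.

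Suppose now that $\tau>c_0s$. If $c_0s\ge1$, use (\ref{scale}) with $k=c_0s$ to get $A_h\ge A_{\tilde h}\ge cs$. If $c_0s<1$, then $A_h\ge A_1\ge\frac12\E|\xi_1|\ge c\ge cc_0s$.
\end{proof}

To prove Theorem \ref{th2} we first show that the linear approximation of $m$ has an $L^1$ error of order $\tau^2/s$. We then show that, up to a small remainder, this error is pointwise of order $\tau$.

\begin{lemma}\label{L1}
If $\tau/s$ is smaller than a suitable constant, there is a number $r_0$ such that $r=\sum_iw_iQ_i-r_0$ satisfies
$$\E\big[|r|(s+|m|)\big]\le C\tau^2 .$$
\end{lemma}
\begin{proof}
Put $Q=\sum_iw_iQ_i$, and let $T$ be the set of $i$ with $\varepsilon_i(X_i-X_i')M<0$. If $M\ne0$, then
$$\sgn(M)(Q-Q')=-\lambda+2\sum_{i\in T}w_iD_i .$$
For $i\in T$ we have $(Q_i-Q_i')^2=(|M|+D_i)^2\ge4|M|D_i$. By (\ref{def2}) and Lemma \ref{linear},
\begin{equation}\label{weighted}
\E\big[|Q-Q'||M|\big]\le\tfrac12\E\Delta_2+\sum_iw_i\E Q_i^2\le C\tau^2 .
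\end{equation}

Letting the horizon tend to infinity in Theorem \ref{th1} shows that $\E|Y_0|\ge cs$. So $\E|m|\ge\E|Y_h|-\tau\ge cs$ when $\tau/s$ is small. Since $\E m=0$ and $\E m^2\le s^2$, both events $E_\pm=\{\pm m\ge cs\}$ have probability at least $c$, for a suitable $c$.

Let $r^{\pm}=\E[Q\mid E_\pm]$. Restrict (\ref{weighted}) to $\{m\ge0,\ m'\le-cs\}$ and average over $X'$. This gives the first of the bounds
$$\E\big[|Q-r^-|(s+|m|);\,m\ge0\big]\le C\tau^2,\qquad \E\big[|Q-r^+|(s+|m|);\,m\le0\big]\le C\tau^2,$$
and the second is symmetric. Restricting the first to $E_+$ gives $|r^+-r^-|\le C\tau^2/s$. As $\E(s+|m|)\le2s$, we may take $r_0=r^-$.
\end{proof}

\begin{lemma}\label{cube}
There are an interval $J=[z-l,z+l]$ with $l\ge\tau$, signs $\eta_i$ and a number $\ell_0$ with the following property. Put
$$d(y)=|y-z|-l,\qquad W(y)=d(y)_+,\qquad \bar W(x)=\sum_iw_iW(x_i).$$
Then, for all $x\in\R^p$,
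\begin{equation}\label{drift}
d(m(x))\le\bar W(x)-\tau,
\end{equation}
\begin{equation}\label{affine}
\Big|m(x)-\ell_0-\sum_iw_i\eta_ix_i\Big|\le2\tau+2\bar W(x).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{lip}), the map $J\mapsto m(J^p)+[-\tau,\tau]$ is a strict contraction on the nonempty compact intervals, with the Hausdorff distance. Its fixed point satisfies $m(J^p)=[z-l+\tau,z+l-\tau]$. The projection of $x$ onto the cube $J^p$ is at $|\cdot|_w$-distance $\bar W(x)$ from $x$. This proves (\ref{drift}), and it reduces (\ref{affine}) to the case $x\in J^p$.

Choose $y^\pm\in J^p$ with $m(y^\pm)=z\pm(l-\tau)$, and signs with $\eta_i(y_i^+-y_i^-)\ge0$. Let $\bar y^\pm$ be the opposite corners with coordinates $z\pm\eta_il$. Then
$$|\bar y^+-y^+|_w+|y^+-y^-|_w+|y^--\bar y^-|_w=2l .$$
The middle term is at least $2l-2\tau$, so the other two sum to at most $2\tau$. Hence $m(\bar y^+)-m(\bar y^-)\ge2l-4\tau$. For $x\in J^p$ we have $|\bar y^+-x|_w=2l-|x-\bar y^-|_w$. Comparing $m(x)$ with its values at both corners gives
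$$-4\tau\le m(x)-m(\bar y^-)-|x-\bar y^-|_w\le0 .$$
On the cube, $|x-\bar y^-|_w=\sum_iw_i\eta_i(x_i-\bar y_i^-)$, which proves (\ref{affine}).
\end{proof}

We must show that the process seldom leaves $J$. The next lemma says that from most states the forecast error can be large in either direction.

\begin{lemma}\label{tails}
There are $c,C$ such that, whenever $C\le\tau\le cs$, the set
$$\mathcal B=\Big\{x:\ \min_\pm\Prob(\pm e^x>400\tau)<c\Big\}$$
satisfies $\Prob(X\in\mathcal B)\le C\tau/s$.
\end{lemma}
\begin{proof}
Define $\rho\geq1$ by $\theta^2\rho/2=403+b$. We may assume that
$$\rho\le\tau,\qquad \theta\rho\tau\le s/4,\qquad 8\tau/s\le\theta/2 .$$
For a constant $\delta\in(0,1]$ to be chosen, call a pair \emph{tight} if $|M|\ge s/2$ and $\Delta_2\le\delta\tau|M|$.

Fix a tight pair, ordered so that $M>0$. By (\ref{def2}),
$$\lambda\le\delta\tau,\qquad \Prob(D_\iota<M/2)\le4\Delta_2/M^2\le\theta/2 .$$
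Hence $\min(D_\iota,N)\ge\theta\rho\tau$ with probability at least $\theta/2$. It follows that $\E\min(D_\iota,N)\ge(403+b)\tau$. Since $\E D_\iota=M+\lambda$, inequality (\ref{key}) gives
$$\E[\Lambda e^{x'}]\ge\E\min(D_\iota,N)-\lambda-b\ge402\tau .$$
On the other hand, by H\"older's inequality,
$$\E[\Lambda e^{x'}]\le401\tau+\|\Lambda\|_2\|e^{x'}\|_4\,\Prob(e^{x'}>401\tau)^{1/4}.$$
So $\Prob(e^{x'}>401\tau)\ge c_1$, where $c_1\in(0,1)$ depends only on $\kappa$ and not on $\delta$. Applying (\ref{key}) to the reversed pair gives $\Prob(e^x<-401\tau)\ge c_1$ in the same way.

By (\ref{lip}), the centered variable $e^x-e^{x'}$ is bounded above by $\lambda$. Hence $\E|e^x-e^{x'}|\le2\delta\tau$. Take $\delta=c_1/4$, so that $\Prob(|e^x-e^{x'}|>\tau)\le c_1/2$. Then each of $e^x,-e^x,e^{x'},-e^{x'}$ exceeds $400\tau$ with probability at least $c_1/2$.

If $c\le c_1/2$, a point $x\in\mathcal B$ therefore belongs to no tight pair. By (\ref{def4}), for such $x$ and every $x'$,
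$$\Delta_4\ge\delta\tau(|M|^3-s^3/8).$$
Also $\E|m(x)-m(X')|^3\ge(s^2-V)^{3/2}\ge s^3/2$, because $V\le\tau^2\le s^2/16$. Integrating and using Lemma \ref{linear}, we get $\frac38\delta\tau s^3\,\Prob(X\in\mathcal B)\le Cs^2\tau^2$.
\end{proof}

\begin{lemma}\label{boundary}
The function $W$ of Lemma \ref{cube} satisfies $\E W(Y_0)^2\le C\tau^3/s$.
\end{lemma}
\begin{proof}
Write $W=W(Y_0)$ and $G(k)=\Prob(d(Y_0)>-k)$ for $k\ge0$. Let $\beta\ge1$ be a constant to be fixed at the end. Until then, $C$ does not depend on $\beta$. Put
$$\Gamma=\sup_{k\ge\beta\tau}G(k)/k<\infty,$$
so that $G(k)\le\Gamma(k+\beta\tau)$ for all $k\ge0$. For any horizon $\tilde h$, with corresponding quantities $\tilde m,\tilde e,\tilde\tau$, Chebyshev's inequality conditional on $X$ gives
\begin{equation}\label{transfer}
\Prob(d(\tilde m)>-k)\le2G(k+2\tilde\tau).
\end{equation}

\emph{Step 1: $\E W^2\le C\beta\tau^3\Gamma$.} The function $\Psi(y)=W(y)^3$ has $\Psi''(y)=6W(y)$. By Taylor's formula,
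$$\Psi(m+e)\le\Psi(m)+\Psi'(m)e+3e^2W(m)+3|e|^3\mathbf 1\{d(m)>-|e|\}.$$
By (\ref{drift}), Jensen's inequality and stationarity, $\E\Psi(m)\le\E(W-\tau)_+^3$ and $\E W(m)\le\E W$. Hence
\begin{equation}\label{cubic}
\E[W^2\min(W,\tau)]\le\E[W^3-(W-\tau)_+^3]\le3\tau^2\E W+3\E\big[|e|^3;\,d(m)>-|e|\big].
\end{equation}
For $k\ge0$ we have
$$|y|^3\mathbf 1\{|y|>k\}\le8(|y|-k/2)_+^3\le8|y|^3\mathbf 1\{2|y|>k\},$$
and the middle function is convex in $y$. Apply Lemma \ref{errors} conditionally on $X$, with $k=d(m)_-$, and then use (\ref{transfer}). As $S$ is independent of $X$, the last expectation in (\ref{cubic}) is at most
$$8\E\big[|S|^3;\,d(m)>-2|S|\big]\le16\E\big[|S|^3G(2|S|+2\tau)\big]\le C\beta\tau^4\Gamma .$$
Moreover,
$$\tau\E W^2\le\E[W^2\min(W,\tau)]+\tau^3G(0),\qquad 3\tau^2\E W\le\tfrac12\tau\E W^2+\tfrac92\tau^3G(0).$$
Since $G(0)\le\beta\tau\Gamma$, the claim follows.

\emph{Step 2: $\Gamma\le C/s$.} Let $k\ge\beta\tau$, and let $c$ be the constant of Lemma \ref{tails}. If $k>cs$, then $G(k)/k\le C/s$. Otherwise use (\ref{scale}) to choose a horizon with $k/\sqrt2\le\tilde\tau\le k$. If $\beta$ is large enough, Lemma \ref{tails} applies at this horizon. We split the event $\{d(Y_{\tilde h})>-k\}$ according to the value of $d(\tilde m)$.

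Suppose that $d(\tilde m)>-256k$ and that $X$ is outside the exceptional set of that lemma. With conditional probability at least $c$, the error $\tilde e$ points away from $z$ and has size greater than $400\tilde\tau>257k$. In that event $W(Y_{\tilde h})>k$. Therefore
$$\Prob(d(\tilde m)>-256k)\le C\big(k/s+\E W^2/k^2\big).$$

Suppose instead that $-2^{j+9}k<d(\tilde m)\le-2^{j+8}k$ for some $j\ge0$. By (\ref{transfer}), this has probability at most $2G(2^{j+10}k)\le2^{j+11}k\Gamma$. To have $d(Y_{\tilde h})>-k$ we then need $|\tilde e|>2^{j+7}k$, which has conditional probability at most $2^{-2j-14}$. These cases contribute at most $\sum_{j\ge0}2^{-j-3}k\Gamma=k\Gamma/4$ to $G(k)$.

Adding the contributions and using Step 1, we obtain
$$\frac{G(k)}k\le\frac Cs+\frac{C\beta\tau^3\Gamma}{k^3}+\frac\Gamma4\le\frac Cs+\Big(\frac C{\beta^2}+\frac14\Big)\Gamma .$$
Fix $\beta$, depending only on $\kappa$, large enough that also $C/\beta^2\le1/4$. Taking the supremum over $k$ gives $\Gamma\le C/s$, and Step 1 completes the proof.
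\end{proof}

\textbf{Proof of Theorem \ref{th2}}
\begin{proof}
We must show that $L_h-V\le CV^{3/2}/s$. If $\tau/s$ exceeds a given constant, Theorem \ref{th1} gives $V\ge cs^2$, and the claim follows from $L_h\le s^2$. We may therefore assume that $\tau/s$ is small, so that Lemma \ref{L1} applies and $V\ge c\tau^2$. The variable $r$ of that lemma is $m$ minus an affine function of $X$. Hence $L_h-V\le\E r^2$, and it suffices to prove that $\E r^2\le C\tau^3/s$.

Let $r^*=m-\ell_0-\sum_iw_i\eta_iX_i$ and $\bar W=\bar W(X)$. By Lemmas \ref{cube} and \ref{boundary},
$$|r^*|\le2\tau+2\bar W,\qquad \E\bar W^2\le C\tau^3/s .$$
Thus $\|r^*\|_2\le C\tau$. By Lemmas \ref{linear} and \ref{L1}, $\|r\|_2\le C\tau$ as well.

Let $T=\{i:\eta_i\ne\varepsilon_i\}$, $\omega=\sum_{i\in T}w_i$ and $F=\sum_{i\in T}w_iQ_i$. Then
$$r^*-r=2\omega m-2F+\gamma,\qquad\text{where }|\gamma|=|\E(r^*-r)|\le C\tau .$$
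The Cauchy--Schwarz inequality and Lemma \ref{linear} give $\E F^2\le C\omega\tau^2$. Hence $\omega\|m\|_2\le C\tau$. Since $\|m\|_2\ge s/2$, we get $\omega\le C\tau/s$, and then $\E F^2\le C\tau^3/s$. Consequently
$$|r|\le C\frac\tau s(s+|m|)+2(\bar W+|F|),\qquad \big\|\bar W+|F|\big\|_2^2\le C\tau^3/s .$$
Multiply the first inequality by $|r|$ and use Lemma \ref{L1}. This gives
$$\E r^2\le C\tau^3/s+C(\tau^3/s)^{1/2}\|r\|_2,$$
and therefore $\E r^2\le C\tau^3/s$.
\end{proof}

\section{Appendix 2}
This appendix contains the proofs of the results of Section 3.

\medskip
\textbf{Proof of Proposition \ref{explicit}}
\begin{proof}
We keep the notation and normalization of Appendix 1.

(i) Let $h=1$ and $\mu^2=\Var m=s^2-1$. The residual variance in the regression of $m$ on $X_i$ is $\varrho_i=\mu^2-\Cov(m,X_i)^2/s^2$. Direct computation gives
$$\E P_iQ_i=-1,\qquad \E P_i^2\,\E Q_i^2=1+4s^2\varrho_i .$$
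So the right side of (\ref{product}) is at least $8+8s^2\varrho_i$. By (\ref{four}), $\E\Delta_4\le24\mu^2+2\kappa+6$. Then (\ref{def4}) yields
$$\min_i\varrho_i\le\frac{3\mu^2+(\kappa-1)/4}{\mu^2+1}\le\max\{3,(\kappa-1)/4\}.$$
The claim follows from $L_1\le1+\min_i\varrho_i$.

(ii) Let $\ell(x)=\sum_iw_ix_i$. The function $m$ is nondecreasing in each coordinate, and by (\ref{lip}) so is $\ell-m$. The vector $X$ is an $L^2$ limit of nondecreasing functions of finitely many innovations, obtained by starting (\ref{model}) in the remote past. Square-integrable nondecreasing functions of independent variables have nonnegative covariance (Esary et al., 1967). Hence $\Cov(m,\ell(X)-m)\ge0$, and
$$\Var(\ell(X)-m)\le\Var\ell(X)-\Var m\le s^2-(s^2-V)=V .$$
This gives $L_h\le2V_h$.

For optimality we drop the normalization. Let $B_t$ be i.i.d.\ Bernoulli$(q)$, and consider
$$Y_t=(1-q)(Y_{t-1})_++q-q^{-1/4}B_t,\qquad q\to0 .$$
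Here $\sigma^2\sim q^{1/2}$. Write $Y=Y_0$. Then $Y\le1$, and $Y_+=1-(1-q)^n$, where $n$ is the geometrically distributed time since the last shock. So $Y_+$ converges in law to a uniform variable, and $\liminf s^2\ge1/12$. The variable $Y_-$ vanishes unless $B_0=1$, in which case it is within $1$ of $q^{-1/4}$. Thus $\Var Y_-\sim\sigma^2$ and $\Cov(Y_-,Y)=O(\sigma^2)$. Since $Y_+=Y+Y_-$,
$$L_1-V_1=(1-q)^2\big(\Var Y_--\Cov(Y_-,Y)^2/s^2\big)\sim\sigma^2=V_1 .\qedhere$$
\end{proof}

\textbf{Proof of Proposition \ref{sharp}}
\begin{proof}
In (i) and (iii) take $\sigma=1$. Let $G$ be centered normal with variance $v^2=1/(1-K^2)$, and let $\xi$ be an independent standard normal variable. Whenever $|g(y)|=K|y|$, the chain $|Y_t|$ has the same transition law as the modulus of a Gaussian AR(1) process with coefficient $K$. So $|Y_0|$ has the law of $|G|$.

(i) Here $Y=Y_0$ has the law of $K|G|+\xi$, as found by And\v el et al.\ (1984). Hence $s^2\sim(1-2/\pi)v^2$ and $\E Y=O(v)$. By dominated convergence,
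$$v\,\E Y_-^j\to\sqrt{2/\pi}\;\E\xi_+^{j+1}/(j+1)\qquad(j=1,2).$$
Therefore $\Cov(Y_-,Y)=-\E Y_-^2-\E Y_-\E Y=O(1)$. Since $|Y|=Y+2Y_-$,
$$L_1-V_1=4K^2\big(\Var Y_--\Cov(Y_-,Y)^2/s^2\big).$$
So $s(L_1-V_1)$ has a positive limit. As $V_1=1$, this quantity is the ratio in the statement.

(ii) We may assume that $1<K<3/2$. Let $g(y)=1-K\,\mathrm{dist}(y,4\mathbb Z)$. This function is bounded, so the chain is uniformly ergodic by Doeblin's condition. The set $\mathcal P=\{y:g(g(y))=y\}$ is finite, since $g\circ g$ is bounded and piecewise linear with slopes $\pm K^2$. The map $g$ is injective on $\mathcal P$. The only turning point in the range of $g$ is $0$, and $0\notin\mathcal P$.

Suppose that $L_1\to0$ along a sequence $\sigma\to0$. If $\varrho$ is the first autocorrelation, then
$$\min_\pm\Var(Y_1\pm Y_0)=2s^2(1-|\varrho|)\le2L_1 .$$
So $\E(Y_2-Y_0)^2\le8L_1\to0$, which implies that $\mathrm{dist}(Y_0,\mathcal P)\to0$ in probability.

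Let $n=\lfloor Y_0/2\rfloor$ be the index of the interval of monotonicity that contains $Y_0$. It can be recovered from $g(Y_0)$ with error probability tending to zero, and its second moment stays bounded. By Fano's inequality, the conditional entropy $H(n\mid g(Y_0))$ tends to zero. However, adding independent noise cannot decrease the differential entropy $\mathcal H$. By stationarity and a change of variables,
$$\mathcal H(Y_0)=\mathcal H(Y_1)\ge\mathcal H(g(Y_0))=\mathcal H(Y_0)+\log K-H(n\mid g(Y_0)).$$
All the terms are finite, because $Y_0$ has a bounded density and finite variance. Thus $H(n\mid g(Y_0))\ge\log K$, a contradiction. Hence $\liminf_{\sigma\to0}L_1>0$, while $V_1=\sigma^2$.

(iii) Choose $y_0$ with $\E[G^2;|G|\le y_0]=v^2/2$. Let $\psi(y)=-K$ for $|y|\le y_0$ and $\psi(y)=K$ otherwise. Then $g(G)$ has the law of $KG$, so the stationary law is that of $G$. Also $\E[G\,g(G)]=0$. Therefore $L_1=v^2$ and $V_1=1$.

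(iv) Let $n$ be a large odd integer, $q=n^{-3}$ and $K=1-q$. With $B_t$ i.i.d.\ Bernoulli$(q)$, consider
$$Y_t=f(Y_{t-1})+nB_t,\qquad f(y)=K(|y-1|-1).$$
This model satisfies \textbf{a1} and \textbf{a2}, with $\sigma^2\le1/n$. Since $|f(y)|\le K|y|$, we have $\E|Y_0|\le n$.

Consider an episode that starts with $|Y_t|\le2n$, continues with $5n^3$ steps without a shock, has one shock, and ends with $\lfloor n^3/10\rfloor$ steps without a shock. An episode starts at a given time with probability at least $cn^{-3}$, where $c$ is absolute. During an episode the process enters $[-1,1]$ within $n+1$ steps, and $f(y)=-Ky$ on that interval. The process is therefore within $0.02$ of $n$ just after the shock. It is then within $0.03$ of $n-2j$ after $j\le(n-1)/2$ further steps. For the rest of the episode it alternates in sign, with modulus in $[1/2,1]$.

Summing over the time since the last shock, we obtain
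$$\Prob(1/2\le\pm Y_0\le1)\ge c,\qquad \Prob(n/2\le Y_0\le2n)\ge cn^{-2}.$$
Suppose that affine functions $\ell_n$ satisfy $\E(f(Y_0)-\ell_n(Y_0))^2\to0$ along a subsequence. By the first bound, their slopes tend to $-1$ and their intercepts to $0$. Then $|f-\ell_n|\ge n/2$ on $[n/2,2n]$ for large $n$, which contradicts the second bound. So $\liminf L_1>0$, while $V_1\le1/n$.
\end{proof}

\end{document}
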